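# Variable selection under nonignorable nonresponse without an instrument: minimax rates and a phase transition in the tilting parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a sparse linear model with $p\ge n$ covariates and errors independent of them, in which the response is observed with probability $1/\{1+\psi(x)e^{\zeta y}\}$, $\zeta\ne0$. The function $\psi$ is arbitrary and no instrument is assumed. The error density has a meromorphic score with regular tails, as Student $t$, logistic and finite normal mixture densities do. Let $\rho$ be the distance from the real line to the nearest pole of the score. We consider bounded coefficient vectors with at most $s\le\sqrt p$ nonzero entries, under moment and overlap conditions on the covariates. If $\rho|\zeta|<\pi$, the minimax rate is $(s\log p/n)^{\gamma}$ with $\gamma=\frac12(1-\rho|\zeta|/\pi)$. A combinatorial estimator attains it without knowing the error density, $\psi$ or $\zeta$. If $\rho|\zeta|\ge\pi$, which includes normal errors, no polynomial rate holds uniformly in $\psi$. For $\rho|\zeta|<\pi$, sub-Gaussian covariates, known error density and tilt, and $s$ at most a small power of $n/\log p$, the minimax signal strength for exact selection is of order $(\log p/n)^\gamma$. It is attained in polynomial time when $|\zeta|$ is small.

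**Keywords:** variable selection; nonignorable missing response; exponential tilting; heavy-tailed errors; minimax rate; analytic continuation

## 1. Introduction

Penalization [1] and screening [2] can find a few relevant covariates among exponentially many. The task is much harder when the chance of observing the response depends on the response itself. A standard model for this situation is the exponential tilting propensity of Kim and Yu [3], whose nonresponse odds are $\psi(x)e^{\zeta y}$ with $\psi$ unknown. It is usually identified through an instrument, that is, a covariate that predicts the response but does not enter $\psi$ [4, 5]. Shetty et al. [6] avoid estimating $\psi$ when an instrument is given. Zhao et al. [7] select variables under a different restriction, namely that the response probability factors into a function of $x$ and a function of $y$.

Xiao and Shi [8] asked for variable selection in the tilting model that works in ultrahigh dimension and tolerates heavy-tailed errors. They screen for the few covariates in $\psi$, use others as instruments, estimate $\psi$ by kernel smoothing, and run a penalized modal regression with inverse probability weights. Their theory assumes that the fitted propensity converges uniformly at a polynomial rate. These requirements are demanding when there are thousands of covariates. Heavy tails add a further difficulty, since with $t$ errors the inverse probability weights have infinite variance for every $\zeta\neq0$.

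Less is known without an instrument. Miao et al. [9] prove identification for normal and related outcome models with parametric response mechanisms. In semiparametric selection models, Honoré and Hu [10] obtain bounds, and point identification has been obtained from nonlinearity of an estimable selection probability [11, 12]. The closest results on optimal rates concern normal errors. Song [13] finds the rate $n^{-1/3}$ for slopes and support recovery in the fixed-dimensional normal/probit model. Ma et al. [14] and Verchand et al. [15] allow part of the mechanism to be arbitrary, and the error is then of order $(\log n)^{-1/2}$. To our knowledge, no polynomial rate was known for the tilting model with unrestricted $\psi$ and no instrument, even in fixed dimension.

In this paper we determine the minimax rate in that model for errors with a meromorphic score and regular tails. The answer depends on two distances in the complex plane. A logistic response curve has poles at distance $\tau=\pi/|\zeta|$ from the real line, and the score of the errors has poles at distance $\rho$. If $\rho<\tau$, no choice of $\psi$ can imitate a shift of the error density. If $\rho>\tau$, a shift can be imitated almost perfectly.

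There are two main contributions, both under the assumptions of Section 3. First, we find the exact exponent $\frac12(1-\rho/\tau)$, with no logarithmic gap, and show that polynomial rates end at $\rho=\tau$. The upper bound uses no instrument, no estimate of the propensity, and no knowledge of the error density or of $\zeta$. Second, for known error density and tilt and moderately growing sparsity, we find the optimal signal strength for exact selection. For small tilts we attain it efficiently. Heavy tails can therefore be helpful: both heavy-tailed error laws simulated in [8] allow nearly parametric rates at the tilts used there, while normal errors allow no polynomial rate.

Several ideas are borrowed. Randomizing a rough nuisance function in a lower bound follows Robins and Ritov [16]. The linear loss of exponent across a strip is the three-lines phenomenon of analytic continuation [17]. Identification from a difference in smoothness appears in deconvolution [18].

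Section 2 defines the estimators and Section 3 states their properties. Section 4 treats computation, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Variable selection procedure

### 2.1. The model

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $X\in\mathbb R^p$ and

$$Y=X^T\beta+\varepsilon,\qquad P(\delta=1\mid X=x,Y=y)=k(x,y)=\frac1{1+\psi(x)e^{\zeta y}}.\tag{2.1}$$

The error $\varepsilon$ is independent of $X$ and has density $f$, which absorbs any intercept. The function $\psi:\mathbb R^p\to(0,\infty)$ is only required to be measurable, and $\zeta\ne0$. Let $S=\{j:\beta_j\neq0\}$ and $\ell=\log f$. Let $\rho\in(0,\infty]$ be the distance from the real line to the nearest pole of $\ell'$ (see Assumption A1 below). Put

$$\tau=\frac{\pi}{|\zeta|},\qquad \gamma=\frac12\Big(1-\frac\rho\tau\Big),\qquad \mu_n=\sqrt{\frac{s\log p}{n}},$$

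where $s\ge\max(|S|,1)$. We write $\|\cdot\|$ for the Euclidean norm, $\phi$ for the standard normal density, and $\Lambda(y)=1/(1+e^{-y})$.

At the true $\beta$, the observed residuals of units with $X$ in a set $A$ have subdensity $fk_A$, where $k_A$ is an average of logistic curves. In the ratio for two sets, $f$ cancels, and the logarithm of the ratio is analytic for $|\operatorname{Im}z|<\tau$. At a wrong coefficient vector, two suitable sets see different translates of $f$, and the singularities at height $\rho$ no longer cancel. Our first estimator tests for this.

### 2.2. Estimation with unknown error density and tilt

A *slab* is a set $\{x:v^Tx\in I\}$, where $v$ is $2s$-sparse and $I$ is an interval. For a slab $A$, let $\hat G_{b,A}$ put mass $1/n$ at each residual $Y_i-X_i^Tb$ with $\delta_i=1$ and $X_i\in A$. For a finite measure $\nu$, possibly signed or complex, define

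$$\|\nu\|_*=\sup\Big\{\Big|\int_Je^{i\omega y}\,\nu(dy)\Big|:\ J\subset[-n,n]\text{ an interval},\ |\omega|\le n\Big\}.$$

Let $\mathcal U_\vartheta$ consist of the functions $u$ that are analytic for $|\operatorname{Im}z|<\vartheta$, real on $\mathbb R$, and satisfy $|\operatorname{Im}u|\le\pi$. These classes shrink as $\vartheta$ grows. Set

$$D_n(b,\vartheta)=\sup_{A,B\text{ slabs}}\ \inf_{u\in\mathcal U_\vartheta}\big\|\phi\,\{\Lambda(-u)\hat G_{b,A}-\Lambda(u)\hat G_{b,B}\}\big\|_*.\tag{2.2}$$

Given a bound $K$ on $\|\beta\|$, call $(b,\vartheta)$ *accepted* if $b$ is $s$-sparse, $\|b\|\le K$, and

$$D_n(b,\vartheta)\le 2(2+\pi/\vartheta)C_0\mu_n.$$

Here $C_0$ is the universal constant in Lemma 1. Let $(\hat\beta,\hat\vartheta)$ be an accepted pair with the largest $\vartheta\in\{1/n,2/n,\dots,n\}$. If there is none, put $\hat\beta=0$. The only inputs besides the data are $s$ and $K$.

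### 2.3. Penalized refinement

Now suppose that $f$ and $\zeta$ are known and $\rho<\tau$. Let $z_1,z_2,\dots$ be the finitely many poles of $\ell'$ with $0<\operatorname{Im}z_j<\tau$, labelled so that $\operatorname{Im}z_1=\rho$. Let $m_j$ be their residues. We replace the kernel score of modal regression by the oscillating score

$$\Phi_\omega(y)=-\operatorname{Re}\frac{e^{i\zeta\rho/2}\,W(y)\,e^{i\omega(y-z_1)}}{2\pi i\,m_1W(z_1)f(y)},\qquad W(z)=e^{-z^4}\prod_{j\ge2}(z-z_j).\tag{2.3}$$

The frequency is tied to a bandwidth $h$ by $h=e^{-(\tau-\rho)\omega}$.

Take $h=(\log p/n)^\gamma$ and compute $\hat\beta$ from half of the sample. On the other half, let $Z$ and $\tilde H$ be the averages of

$$\delta_i\Phi_\omega(Y_i-X_i^T\hat\beta)X_i\quad\text{and}\quad\delta_i\Phi_\omega'(Y_i-X_i^T\hat\beta)X_iX_i^T.$$

As in [19], let $\hat H$ be a symmetric matrix closest to $\tilde H$ in entrywise maximum norm subject to $\hat H\succeq c_HI$. The constant $c_H$ is given by Lemma 4. Define $\check\beta$ as the minimizer of

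$$\tfrac12(b-\hat\beta)^T\hat H(b-\hat\beta)-Z^T(b-\hat\beta)+\sum_{j=1}^pp_\lambda(|b_j|),\tag{2.4}$$

where $p_\lambda$ is the SCAD penalty [1] with shape parameter $a_0=2+1/c_H$. Since $1/(a_0-1)<c_H$, this objective is strictly convex.

## 3. Theoretical properties

Throughout, $f$, $\zeta$ and $K\ge1$ are fixed, $p\ge\max(n,s^2)$, and $s\log p/n\to0$. Constants depend only on $f,\zeta,K$ unless stated otherwise. We use the following assumptions.

**A1:** The density $f$ is positive, and $\ell'$ extends to a meromorphic function on $\mathbb C$ whose poles are simple and nonreal. For some $\kappa\ge0$, $\ell''(z)=-\kappa+O(|z|^{-2})$ as $|\operatorname{Re}z|\to\infty$ in each horizontal strip.

**A2:** $|S|\le s$ and $\|\beta\|\le K$. For every unit vector $v$ and every $c\in\mathbb R$,
$$E(v^TX)^4\le K,\qquad E\{k(X,X^T\beta)(v^TX-c)^2\}\ge1/K.$$

**A3:** $E\exp\{(v^TX)^2/K\}\le2$ for every unit vector $v$.

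Assumption A1 requires neither moments nor symmetry. It holds for all $t$ laws, including the Cauchy, for the logistic law, and for all finite normal mixtures. Assumption A2 is an average overlap condition, and is the only restriction on $\psi$. It allows discrete covariates and propensities arbitrarily close to zero. Assumption A3 is not needed for Theorem 1.

**Theorem 1.** *Suppose that A1 and A2 hold and $\rho|\zeta|<\pi$. For large $n$, with probability at least $1-1/p$,*
$$\|\hat\beta-\beta\|\le C\Big(\frac{s\log p}n\Big)^{\gamma}.$$

If every nonzero coefficient exceeds this bound in modulus, the support of $\hat\beta$ contains $S$, and equals $S$ when $|S|=s$. The next theorem shows that both the exponent and the range of $\zeta$ are optimal, even when $f$, $\zeta$ and the law of $X$ are known.

**Theorem 2.** *Suppose that A1 holds. Let $X$ have a density, satisfy A3 with a constant $K_0$, and have covariance matrix at least $K_0^{-1}I$. Let $K$ be sufficiently large in terms of $K_0$ and $\zeta$, and let $\mathcal P$ be the set of pairs $(\beta,\psi)$ satisfying A2.*

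*(a) If $\rho|\zeta|<\pi$, then for large $n$*
$$\inf_{\tilde\beta}\sup_{\mathcal P}P\Big\{\|\tilde\beta-\beta\|\ge c\Big(\frac{s\log p}n\Big)^\gamma\Big\}\ge\frac12,\qquad \inf_{\tilde S}\sup_{\mathcal P'}P(\tilde S\ne S)\ge\frac12,$$
*where $\mathcal P'\subset\mathcal P$ is defined by $\min_{j\in S}|\beta_j|\ge c(\log p/n)^\gamma$.*

*(b) If $\rho|\zeta|\ge\pi$, both bounds hold with $\gamma$ replaced by any number in $(0,1/2)$, and with $c$ depending on that number.*

*(c) If $\rho|\zeta|>\pi$, $\kappa=0$ and the first covariate is bounded by $K$, then $\inf_{\tilde\beta}\sup_{\mathcal P}P(\|\tilde\beta-\beta\|\ge c)\ge1/2$ for every $n$.*

For bounded $s$, Theorems 1 and 2 already determine the order of the signal needed for selection. The refinement (2.4) removes the factor $s^\gamma$ when $s$ grows.

**Theorem 3.** *Suppose that A1–A3 hold, that $f$ and $\zeta$ are known with $\rho|\zeta|<\pi$, and that $s\le(n/\log p)^{\gamma/5}$. Take $\lambda=C_2(\log p/n)^\gamma$ for a sufficiently large constant $C_2$. If $\min_{j\in S}|\beta_j|\ge(a_0+1)\lambda$, then for large $n$, with probability at least $1-C/p$,*
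$$\{j:\check\beta_j\ne0\}=S\qquad\text{and}\qquad\|\check\beta-\beta\|_\infty\le\lambda.$$

## 4. Algorithm

The criterion (2.2) involves a search over supports. When $f$ and $\zeta$ are known, it can be replaced locally by iterative hard thresholding [20] with a shrinking bandwidth.

Let $\alpha=c_H/C_H$, with the constants of Lemma 4, and let $s'=\lceil16/\alpha^2\rceil s$. For small constants $d_0$ and $c_3$, put
$$d_l=(1-\alpha/4)^ld_0,\qquad h_l=c_3d_l.$$
Starting from $b^0$, repeat the following for $l=0,1,\dots$ as long as enough unused observations remain.

**Step 1.** Take $n_l=\lceil s'h_l^{-1/\gamma}\log p\rceil$ unused observations. Let $Z_l$ be their average of $\delta_i\Phi_\omega(Y_i-X_i^Tb^l)X_i$ at bandwidth $h_l$.

**Step 2.** Obtain $b^{l+1}$ by keeping the $s'$ entries of $b^l+Z_l/C_H$ that are largest in modulus.

**Theorem 4.** *Suppose that A1–A3 hold and that $f$ and $\zeta$ are known with $\rho|\zeta|<\pi$. If $b^0$ is independent of the observations used and $\|b^0-\beta\|\le d_0$, then for large $n$ the last iterate has error at most $C(s\log p/n)^\gamma$ with probability at least $1-C/p$. The cost is $O(np)$ arithmetic operations and score evaluations.*

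*Moreover, there is $\zeta_0(f,K)>0$ such that, for $0<|\zeta|\le\zeta_0$, such a $b^0$ can be computed from part of the sample at the same cost, with probability at least $1-C/p$. The last iterate may replace $\hat\beta$ in Theorem 3.*

## 5. Examples

The table evaluates Theorems 1 and 2 for common error laws.

| Error law | $\rho$ | Polynomial rate exactly when | Exponent $\gamma$ |
|---|---|---|---|
| $t_\nu$ with scale $\sigma$ | $\sigma\sqrt\nu$ | $\sigma\sqrt\nu\,\lvert\zeta\rvert<\pi$ | $\frac12(1-\sigma\sqrt\nu\,\lvert\zeta\rvert/\pi)$ |
| Logistic with scale $\sigma$ | $\pi\sigma$ | $\sigma\lvert\zeta\rvert<1$ | $\frac12(1-\sigma\lvert\zeta\rvert)$ |
| $0.9N(0,1)+0.1N(0,9^2)$ | $\approx1.01$ | $\lvert\zeta\rvert<\pi/\rho\approx3.11$ | $\frac12(1-\rho\lvert\zeta\rvert/\pi)$ |
| Normal | $\infty$ | never, for $\zeta\neq0$ | none |

For the mixture, the poles are the zeros of $f$, given by $z^2=\frac{81}{40}\{\log81+(2j+1)\pi i\}$, $j\in\mathbb Z$. At the value $\zeta=-0.2$ used in [8], the exponent is about $0.445$ for $t_3$ errors and $0.468$ for the mixture.

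## 6. Conclusions

Under A1 and A2, sparse regression in the tilting model needs no instrument and no estimate of the propensity when $\rho|\zeta|<\pi$. The cost of leaving $\psi$ unrestricted is exactly the reduction of the exponent from $\frac12$ to $\frac12(1-\rho|\zeta|/\pi)$.

The lower bounds use rough functions $\psi$, so they do not exclude faster rates for smooth $\psi$ or with an instrument. Our constants are not uniform in $f$ and $\zeta$, and we have not studied finite-sample performance. Polynomial-time estimation over the whole range $\rho|\zeta|<\pi$ remains open, as does a version of Theorem 3 with $f$ and $\zeta$ unknown.

## Appendix: Proofs of theorems

We begin with four elementary facts. First, by A1 each horizontal strip contains finitely many poles of $\ell'$. In a fixed strip, if $d(z)$ is the distance to the nearest pole, then
$$|\ell'(z)|\le C\{1+|z|+d(z)^{-1}\},\qquad|\ell''(z)|\le C\{1+d(z)^{-2}\}.\tag{A.1}$$
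In such a strip we also have $|W|+|W'|\le Ce^{-(\operatorname{Re}z)^4/2}$. We write
$$\mathcal I(g)=\int W(y)e^{i\omega y}g(y)\,dy.$$

Second, let $k(z)=(1+\psi e^{\zeta z})^{-1}$ and $\theta=\zeta\operatorname{Im}z\in(-\pi,\pi)$. The argument of $k(z)$ lies between $0$ and $-\theta$, and
$$k(\operatorname{Re}z)\le|k(z)|\le\frac1{\cos(\theta/2)},\qquad\operatorname{Re}\{e^{i\theta/2}k(z)\}\ge\cos(\theta/2)|k(z)|.\tag{A.2}$$
Positive averages of such curves are therefore analytic and zero-free for $|\operatorname{Im}z|<\tau$, and take values in the same sector. The logarithm of the ratio of two averages belongs to $\mathcal U_\tau$. On the real line, $|(\log k)'|\le|\zeta|$.

Third, let $u$ be analytic for $|\operatorname{Im}z|<\vartheta$ and real on $\mathbb R$, with bounded imaginary part. Write $\pi\xi(v)$ for the boundary value of $\operatorname{Im}u$ at $v+i\vartheta$, and let $a=\pi/\vartheta$. The Poisson formula for the strip $0<\operatorname{Im}z<\vartheta$ and the Cauchy–Riemann equations give $u'(y)=a^2\int\xi(v)\Lambda'(a(y-v))\,dv$. Hence
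$$u(y)=u(0)+a\int\xi(v)\{\Lambda(a(y-v))-\Lambda(-av)\}\,dv.\tag{A.3}$$
In particular $|u'|\le\pi/\vartheta$ on $\mathbb R$ for $u\in\mathcal U_\vartheta$.

Fourth, integration by parts gives
$$\|g\nu\|_*\le\Big(\sup|g|+\int|g'|\Big)\|\nu\|_*.\tag{A.4}$$
For $g=\phi\Lambda(\pm u)$ with $u\in\mathcal U_\vartheta$, the factor is at most $2+\pi/\vartheta$.

### The upper bound

Let $G_{b,A}=E\hat G_{b,A}$.

**Lemma 1.** *There is a universal $C_0\ge1$ such that, with probability at least $1-1/p$, $\|\hat G_{b,A}-G_{b,A}\|_*\le C_0\mu_n$ for all $s$-sparse $b$ and all slabs $A$.*

*Proof.* Consider the functions $\delta1_A(X)1_J(R)e^{i\omega R}$ with $R=Y-X^Tb$. Rounding $\omega$ and $R$ in the exponent to multiples of $n^{-2}$ changes them by at most $3/n$.

Fix the sample and the supports of $b$ and of the slab direction. The indicators and the rounded residuals in $[-n,n]$ are determined by the signs of $O(n^4)$ affine functions of at most $3s+4$ parameters. Counting faces of a hyperplane arrangement, there are at most $Cn^3p^{3s}(Cn^4)^{3s+4}\le p^{Cs}$ rounded vectors of function values. Symmetrization and the maximal inequality for a finite class bound the expected supremum by $C\mu_n$. The bounded differences inequality completes the proof. ∎

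**Lemma 2.** *Suppose that A1 and A2 hold and $\rho<\tau$. There are constants $c,C$ with the following property for $n\ge C$ and $n^{-1/2}\le\mu\le c$. Let $b$ be $s$-sparse with $\|b\|\le K$. If for all slabs $A,B$ there is $u\in\mathcal U_{\tau-1/n}$ with*
$$\big\|\phi\{\Lambda(-u)G_{b,A}-\Lambda(u)G_{b,B}\}\big\|_*\le\mu,\tag{A.5}$$
*then $\|b-\beta\|\le C\mu^{1-\rho/\tau}$.*

*Proof.* Let $t=\|\beta-b\|$, which we may assume lies in $(0,2K]$. Put $T=X^T(\beta-b)$ and $U=T/t$. A parameter $\eta\in(0,1]$ will be chosen twice below. Constants that depend on it carry the subscript $\eta$.

*Step 1: two slabs.* Give an event $A$ the weight $E\{1_Ak(X,X^T\beta)\}$. Let $L=4K$ and $L'=(4K)^{-1/2}$. For $|r|\le L$, A2 gives $E\{k(X,X^T\beta)(U-r)^2\}\ge1/K$. Each of the events $\{|U|>L\}$ and $\{|U-r|\le L'\}$ contributes at most $1/(4K)$ to this expectation. Thus $\{|U|\le L,\ |U-r|>L'\}$ has weight at least $1/(8KL^2)$.

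Take $r=0$ and choose an interval in $[-L,L]$ of length at most $\eta$ and weight at least $c\eta$. Then take $r$ in that interval and choose a second such interval at distance at least $L'$ from $r$. We obtain slabs $A,B$ of weight at least $c\eta$, and numbers $t_A,t_B\in[-Lt,Lt]$, such that
$$|t_A-t_B|\ge L't,\qquad|T-t_A|\le\eta t\text{ on }A,\qquad|T-t_B|\le\eta t\text{ on }B.$$

Put $k_X(y)=k(X,X^Tb+y)$ and $k_A=E(1_Ak_X)$. The density of $G_{b,A}$ is
$$g_A(y)=f(y-t_A)k_A(y)F_A(y),\qquad F_A(y)=\frac{E\{1_Ak_X(y)e^{\ell(y-T)-\ell(y-t_A)}\}}{k_A(y)}.$$
For real $y$, (A.1) gives
$$c\eta\le g_A(0),\,k_A(0)\le C,\quad|(\log g_A)'(y)|\le C(1+|y|),\quad|\log F_A(y)|\le C\eta t(1+|y|).\tag{A.6}$$
The same holds for $B$. With $u_0=\log(k_A/k_B)\in\mathcal U_\tau$, the function $q=\log(g_A/g_B)$ satisfies
$$q=\ell(\cdot-t_A)-\ell(\cdot-t_B)+u_0+\log F_A-\log F_B.\tag{A.7}$$
Let $u$ be given by (A.5). The measure in (A.5) has density $\phi(g_A+g_B)\{\Lambda(q)-\Lambda(u)\}$.

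*Step 2: for any $\theta>0$, $|q-u|\le\theta$ on $[0,1]$ once $\mu$ is small in terms of $\eta$ and $\theta$.* On $[0,1]$ we have $|q|\le C_\eta$, $|q'-u'|\le C$ and $\phi(g_A+g_B)\ge c\eta$. If $|q-u|>\theta$ somewhere, then $\Lambda(q)-\Lambda(u)$ has constant sign and is bounded away from zero on an interval whose length is bounded below. This contradicts (A.5) at $\omega=0$. In particular, $|u(0)|\le C_\eta$.

*Step 3: for any $t_0>0$, we have $t<t_0$ once $\mu$ is small.* Fix $\tau_1\in(\rho,\tau)$. Let $\theta_0$ be the infimum of
$$\max_{y\in[0,1]}|\ell(y-t')-\ell(y-t'')+u_1(y)-u_2(y)|$$
over $u_1,u_2\in\mathcal U_{\tau_1}$ and $|t'|,|t''|\le2KL$ with $|t'-t''|\ge L't_0$.

Suppose that $\theta_0=0$. Along a minimizing sequence, $u_1-u_2$ is bounded at $0$ and has bounded imaginary part, so it forms a normal family. In the limit, $\ell'(z-t')-\ell'(z-t'')$ has no pole in $|\operatorname{Im}z|<\tau_1$ for some $t'\ne t''$. This is impossible, because a finite nonempty set of poles is not invariant under a nonzero translation.

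Hence $\theta_0>0$. By (A.6), choose $\eta$ so that $|\log F_A|+|\log F_B|\le\theta_0/3$ on $[0,1]$. If $t\ge t_0$, then (A.7) contradicts Step 2 with $\theta=\theta_0/3$.

*Step 4: an upper bound for $\mathcal I(q-u_0)$.* Let $\eta$ be arbitrary again. The density in (A.5) equals $V(q-u)$, where
$$V=\phi\,(g_A+g_B)\int_0^1\Lambda'(u+r(q-u))\,dr.$$
We have $V(0)\ge c_\eta$. Since $|\Lambda''|\le\Lambda'$, we also have $|(\log V)'|\le C(1+|y|)$. Thus $W/V$ has supremum and total variation at most $C_\eta$. By (A.4),
$$|\mathcal I(q-u)|\le C_\eta\mu\qquad(0\le\omega\le n).$$
Here the range $|y|>n$ contributes at most $C_\eta e^{-n}$, because $|q-u|\le C_\eta(1+y^2)$.

Next insert (A.3), with $\vartheta=\tau-1/n$, into $\mathcal I(u)$. For each $v$, move the $y$-contour to height $2\vartheta$. It crosses one pole, at $v+i\vartheta$, where $\Lambda(a(y-v))$ has residue $1/a$. This function has period $2i\vartheta$, and $\int|\Lambda(a(y-v))-\Lambda(-av)|\,dv=|y|$. Therefore
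$$|\mathcal I(u)|\le2\pi e^{-\vartheta\omega}\!\int|W(v+i\vartheta)|\,dv+e^{-2\vartheta\omega}\!\int|W(y+2i\vartheta)|\,(|u(0)|+a|y|)\,dy\le C_\eta e^{-\tau\omega}.$$
The same argument applies to $u_0$. We conclude that
$$|\mathcal I(q-u_0)|\le C_\eta(\mu+e^{-\tau\omega})\qquad(0\le\omega\le n).\tag{A.8}$$

*Step 5: a lower bound for $\mathcal I(q-u_0)$.* Fix $\rho'\in(\rho,\tau)$ so that no pole has height in $(\rho,\rho']$. Suppose that $\omega\ge\omega_0$ and $t\omega\le c_0$, where $\omega_0$ is large and $c_0$ is small. For real $|r|\le Lt$, move the contour to height $\rho'$. Since $W$ vanishes at $z_j$ for $j\ge2$,
$$\mathcal I(\ell'(\cdot-r))=e^{i\omega z_1}\big\{2\pi i\,m_1W(z_1)+O(t\omega)+O(e^{-(\rho'-\rho)\omega})\big\}.$$
Integrating over $r$ from $t_A$ to $t_B$ gives
$$|\mathcal I(\ell(\cdot-t_A)-\ell(\cdot-t_B))|\ge c_1te^{-\rho\omega}.\tag{A.9}$$

To treat $F_A$, let $d_A(y)$ be the distance from $y$ to the set $\{t_A+\operatorname{Re}z_j:\operatorname{Im}z_j=\rho\}$. Put
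$$w(y)=\min\{\rho',\ \rho-1/\omega+d_A(y)\},\qquad\Omega=\{z:|\operatorname{Re}z|\le\omega,\ 0\le\operatorname{Im}z\le w(\operatorname{Re}z)\}.$$
For $z\in\Omega$ and $X\in A$, the segment from $z-t_A$ to $z-T$ stays at least $1/(4\omega)$ away from all poles. Integrating $\ell'$ along it continues $\ell(z-T)-\ell(z-t_A)$ analytically, with modulus at most $C\eta t\omega$ by (A.1). By (A.2), $E\{1_A|k_X(z)|\}\le C|k_A(z)|$ on $\Omega$. Hence $|F_A-1|\le C\eta t\omega\le1/2$, and $\log F_A$ is analytic on $\Omega$ with modulus at most $C\eta t\omega$.

Move the segment $[-\omega,\omega]$ to the upper boundary of $\Omega$. The function $w$ is $1$-Lipschitz, and
$$\int|W(y+iw(y))|\,e^{-\omega w(y)}\,dy\le Ce^{-\rho\omega}/\omega.$$
The vertical sides and the range $|y|>\omega$ contribute at most $C\eta t\omega e^{-\omega^4/2}$, where we use (A.6) for the latter. Thus
$$|\mathcal I(\log F_A)|\le C_1\eta te^{-\rho\omega},\tag{A.10}$$
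and likewise for $B$. None of $\omega_0,c_0,c_1,C_1$ depends on $\eta$.

*Step 6: conclusion.* Fix $\eta=\min\{1,c_1/(4C_1)\}$. Equations (A.7)–(A.10) give
$$te^{-\rho\omega}\le C(\mu+e^{-\tau\omega})\qquad\text{for }\omega_0\le\omega\le\min(n,c_0/t).$$
Take $\omega=\min\{c_0/t,\ \tau^{-1}\log(1/\mu)\}$, which lies in this range by Step 3. If the minimum is $c_0/t$, then $t\le Ce^{-(\tau-\rho)c_0/t}$. This fails for small $t$, so Step 3 excludes it. Hence $\omega=\tau^{-1}\log(1/\mu)$, and $t\le C\mu^{1-\rho/\tau}$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 1. At $b=\beta$ we have $g_A=fk_A$, so the measure in (A.5) vanishes for $u=\log(k_A/k_B)\in\mathcal U_\tau$. If a slab has probability zero, use constant functions $u\to\pm\infty$ instead. By (A.4), $(\beta,\vartheta)$ is accepted for all $\vartheta\le\tau$. Thus $\hat\vartheta\ge\tau-1/n$.

Using (A.4) and Lemma 1 again, $\hat\beta$ satisfies (A.5) with $\mu=5(2+2\pi/\tau)C_0\mu_n$. Lemma 2 gives $\|\hat\beta-\beta\|\le C\mu_n^{2\gamma}$. ∎

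### The lower bounds

Changing the sign of $Y$ if necessary, assume that $\zeta=a>0$. Call
$$k(y)=\int_{[0,\infty]}\frac{G(d\psi)}{1+\psi e^{ay}},$$
with $G$ a probability measure, a *mixed curve*.

We use the exponential representation of Stieltjes functions [21, Theorems 6.10 and 7.3]. In logarithmic coordinates it says the following. For measurable $\xi:\mathbb R\to[0,1]$ and $k(0)>0$, the function
$$k(y)=k(0)\exp\Big[-a\int\xi(v)\{\Lambda(a(y-v))-\Lambda(-av)\}\,dv\Big]\tag{A.11}$$
can be written as $\alpha_0e^{-ay}+\alpha_1+\int_{(0,\infty)}(e^{ay}+r)^{-1}\sigma(dr)$, with $\alpha_0,\alpha_1\ge0$ and a positive measure $\sigma$. If also $k\le1$, then $\alpha_0=0$ and $\alpha_1+\int r^{-1}\sigma(dr)\le1$. Substituting $\psi=1/r$, and putting mass $\alpha_1$ at $0$ and the remaining mass at $\infty$, shows that $k$ is a mixed curve.

**Lemma 3.** *Suppose that A1 holds. There are mixed curves $k_t$, measurable in $t\in\mathbb R$, with $k_t(t)\ge c_2(\zeta)>0$ and the following property. Let $Q_t$ be the law of $(\delta,\delta Y)$ when $Y=t+\varepsilon$ and the response curve is $k_t$. If $\rho<\tau$, then*
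$$\mathrm{KL}(Q_t\|Q_0)\le C|t|^{1/\gamma}.$$
*If $\rho\ge\tau$, this holds with $\gamma$ replaced by any number in $(0,1/2)$, and with $C$ depending on it. If $\rho>\tau$ and $\kappa=0$, then $Q_t=Q_0$ for $|t|\le t_1$, where $t_1>0$ is a constant.*

*Proof.* Let $\xi_0(v)=1/\{2+2\min(v,0)^2\}$ and
$$M_0=\exp\Big\{2a\int\xi_0(v)\Lambda(-av)\,dv\Big\}<\infty.$$
Every function (A.11) with $0\le\xi\le2\xi_0$ is at most $M_0k(0)$. Define $k_0$ by (A.11) with $\xi=\xi_0$ and $k_0(0)=1/(4M_0)$. Let $t_1\le1$ be small.

For $|t|>t_1$, put $k_t=k_0(\cdot-t)$. The nonresponse probability is unchanged and $(\log fk_0)''$ is bounded. Hence $\mathrm{KL}(Q_t\|Q_0)\le Ct^2$, which suffices.

For $0<|t|\le t_1$, we remove the poles of the score at small cost on the real line. For $\omega\ge1$, let
$$\Gamma_+(z)=\sum_jm_j\frac{\exp\{-(z-z_j)^2-i\omega(z-z_j)\}}{z-z_j},\qquad\Gamma(z)=\Gamma_+(z)+\overline{\Gamma_+(\bar z)},$$
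where the sum now runs over all poles with $0<\operatorname{Im}z_j\le\tau$. On $\mathbb R$ we have $|\Gamma|\le Ce^{-\rho\omega}$. The function $\Xi(z)=\ell'(z)+\kappa z-\Gamma(z)$ is analytic on $|\operatorname{Im}z|\le\tau$ and real on $\mathbb R$.

Integrating A1 vertically shows that $\operatorname{Im}\{\ell'(z)+\kappa z\}=O(|z|^{-2})$ at infinity in this strip. Hence $\operatorname{Im}\Xi$ is bounded there, and
$$|\operatorname{Im}\Xi(v+i\tau)|\le C\,\frac{\omega+e^{(\tau-\rho)\omega}}{1+v^2}.\tag{A.12}$$
The term $\omega$ accounts for poles of height exactly $\tau$.

Let $L_t=|t|^{-1/3}$. If $\rho<\tau$, choose $\omega$ by $|t|e^{(\tau-\rho)\omega}=c$, with $c$ small. Otherwise take $\omega=L_t$. Define
$$u_t(z)=\int_0^t\Xi(z-r)\,dr-\kappa t\Big\{-L_t+\frac1a\log(1+e^{a(z+L_t)})\Big\}+\frac{\kappa t^2}2,\qquad k_t=k_0e^{u_t}.$$
The expression in braces has bounded imaginary part, with boundary value $\tau1(v>-L_t)$ at $v+i\tau$. Since $|t|L_t^2\to0$, (A.12) gives $|\operatorname{Im}u_t(v+i\tau)|\le\pi\xi_0(v)$ when $c$ and then $t_1$ are small enough. Also $|u_t(0)|\le C|t|\le\log2$.

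By (A.3), $k_t$ has the form (A.11) with $0\le\xi\le2\xi_0\le1$. It is therefore a mixed curve, with $k_t\le1/2$ and $k_t(t)\ge e^{-a}k_0(0)/2$.

By construction,
$$R_t(y):=\log\frac{f(y-t)k_t(y)}{f(y)k_0(y)}=-\int_0^t\Gamma(y-r)\,dr-\frac{\kappa t}a\log(1+e^{-a(y+L_t)}).$$
Thus $|R_t|\le C|t|(e^{-\rho\omega}+\kappa e^{-a(y+L_t)})$, and also $|R_t|\le C+\kappa|y|$. If $\kappa>0$, then $f$ has Gaussian tails. The nonresponse probability under $Q_0$ is at least $1/2$, so the Cauchy–Schwarz inequality gives
$$\mathrm{KL}(Q_t\|Q_0)\le\chi^2(Q_t\|Q_0)\le3\int f\,(e^{R_t}-1)^2\le Ct^2(e^{-2\rho\omega}+e^{-2aL_t}).$$
For $\rho<\tau$, this is at most $C|t|^{2\tau/(\tau-\rho)}=C|t|^{1/\gamma}$. For $\rho\ge\tau$, it decays faster than any power of $|t|$. If $\rho>\tau$ and $\kappa=0$, then $R_t=0$. ∎

**Proof of Theorem 2.** Let $\bar P_b$ be the law of one observation when $(\delta,\delta Y)$ given $X=x$ has law $Q_{x^Tb}$. We first show that these laws may be used in a lower bound over $\mathcal P$, for $s$-sparse $b$ with $\|b\|\le K$.

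Let $G_t$ be the mixing measure of $k_t$. It is measurable in $t$, because $G\mapsto k$ is continuous and injective on a compact set. Let $\Psi_N(t,\cdot)$ be its quantile function, clipped to $[1/N,N]$. Partition $\mathbb R^p$ into $N$ cells of equal probability. Draw independent uniform variables $U_1,\dots,U_N$, and put
$$\psi(x)=\Psi_N(x^Tb,U_j)\qquad\text{on the $j$th cell}.$$

Keep $n$ and $p$ fixed and let $N\to\infty$. Except with probability at most $n^2/N$, the sample points fall in different cells. The effect of clipping also vanishes. Hence the law of the sample, averaged over $\psi$, tends to $\bar P_b^{\,n}$ in total variation.

Put $\bar X=(1,X^T)^T$. As functions of the $U_j$, the entries of $E\{k(X,X^Tb)\bar X\bar X^T\}$ have variance at most $E\|\bar X\|^4/N$. Their means tend to a matrix that is at least $c_2E\bar X\bar X^T$. So A2 holds with probability tending to one if $K$ is large. Consequently, the probability of any error event under $\bar P_b^{\,n}$ is at most its supremum over the members of $\mathcal P$ with $\beta=b$.

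Lemma 3 and sub-Gaussianity give
$$\mathrm{KL}(\bar P_b^{\,n}\|\bar P_0^{\,n})\le Cn\|b\|^{1/\gamma}.$$
Since $p\ge s^2$, the sparse Varshamov–Gilbert lemma [22, Lemma 4.10] gives at least $p^{cs}$ vectors that are $s$-sparse, have norm $r$, and are at mutual distance at least $r/\sqrt2$. Fano's inequality with $r=c'(s\log p/n)^\gamma$, for small $c'$, proves the estimation bound. Applying it to $c'(\log p/n)^\gamma$ times the $p$ coordinate vectors proves the selection bound. This gives (a) and (b).

For (c), the vectors $0$ and $(t_1/K,0,\dots,0)^T$ give the same law $\bar P_b$. ∎

### Selection and computation

**Lemma 4.** *Suppose that A1–A3 hold and $\rho<\tau$. There is a symmetric matrix $H$, not depending on $h$ or $b$, with $c_HI\preceq H\preceq C_HI$ for positive constants $c_H,C_H$, such that the following holds. If $h$ is small and $\Delta=\beta-b$ satisfies $\|\Delta\|\le h^{1/2}$, then*
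$$\|E\{\delta\Phi_\omega(Y-X^Tb)X\}-H\Delta\|\le Ch+Ch^{1/3}\|\Delta\|,$$
$$\|E\{\delta\Phi'_\omega(Y-X^Tb)XX^T\}-H\|_{\rm op}\le Ch^{1/3}.$$
*Moreover, $|\Phi_\omega|+|\Phi_\omega'|/\omega\le Ce^{\rho\omega}=Ch^{1-1/(2\gamma)}$.*

*Proof.* The last claim follows from (2.3) and (A.1). Fix $x$, write $k(y)=k(x,x^T\beta+y)$, and let
$$M(r)=E\{\delta\Phi_\omega(\varepsilon+r)\mid X=x\}=\int\Phi_\omega(y)(fk)(y-r)\,dy.$$

Moving the contour to height $2\tau$ gives $|\mathcal I(k)|\le Ce^{-\tau\omega}$, so $|M(0)|\le Ch$.

The only pole of $W\ell'$ in $0\le\operatorname{Im}z<\tau$ is $z_1$. Moving the contour in $\mathcal I(\ell'k+k')$ to height $(\tau+\rho)/2$ gives
$$M'(0)=j(x)+O(h^{1/2}),\qquad j(x)=\operatorname{Re}\{e^{i\zeta\rho/2}k(z_1)\}.$$
By (A.2), $ck(0)\le j(x)\le C$. Hence $H=E\{j(X)XX^T\}$ has the stated bounds, by A2.

For $|r|\le1/\omega$ and $\operatorname{Im}z=\rho-1/\omega$, (A.1) gives $|(fk)''(z-r)/f(z)|\le C\omega^2e^{C|\operatorname{Re}z|}$. Integrating along this line gives $|M''(r)|\le C\omega^2$. For all real $r$, therefore,
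$$|M'(r)-j(x)|\le C\{h^{1/2}+\omega^2|r|+\omega e^{\rho\omega}1(|r|>1/\omega)\}.$$

For $T=X^T\Delta$, A3 gives $P(|T|>1/\omega)\le2e^{-1/(K\omega^2h)}$. Thus $\sup_{|r|\le|T|}|M'(r)-j(X)|$ has $L^2$ norm at most $Ch^{1/3}$. Both claims follow from the mean value theorem and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.** We check the optimality conditions at the oracle solution, as in [23]. Here $h=(\log p/n)^\gamma$ and $s\le h^{-1/5}$, so $s^{3/2}h^{1/3}\le1$.

Condition on the first half of the sample, on the event of Theorem 1. Then $\Delta=\beta-\hat\beta$ has $O(s)$ nonzero entries, and $\|\Delta\|\le C\sqrt s\,h\le h^{1/2}$. We have $e^{\rho\omega}\sqrt{\log p/n}=h$. Lemma 4 and Bernstein's inequality give, with probability at least $1-C/p$,
$$\|EZ-H\Delta\|\le Ch,\qquad\|Z-EZ\|_\infty\le Ch,\qquad\|\hat H-H\|_{\max}\le2\|\tilde H-H\|_{\max}\le Ch^{1/3}.$$

Let $\beta+\theta$ minimize the quadratic part of (2.4) among vectors supported on $S$. Then $\theta_S=\hat H_{SS}^{-1}(Z-\hat H\Delta)_S$, so $\|\theta\|\le C\sqrt s\,h$. The gradient of the quadratic part at this point is $H\theta-g$, where
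$$g=(Z-EZ)+(EZ-H\Delta)-(\hat H-H)(\Delta+\theta).$$
The gradient vanishes on $S$, so $\theta_S=H_{SS}^{-1}g_S$.

Consider the $p$ numbers $\theta_j$ for $j\in S$ and $(H\theta-g)_j$ for $j\notin S$. Each equals $w_j^Tg$ for a deterministic $(s+1)$-sparse vector $w_j$ with $\|w_j\|\le C$. A sub-Gaussian union bound gives $\max_j|w_j^T(Z-EZ)|\le Ch$ with probability at least $1-C/p$. The second term of $g$ contributes at most $Ch$. The third contributes at most $Cs^{3/2}h^{4/3}\le Ch$.

All $p$ numbers are therefore at most $\lambda$ in modulus. On $S$ we have $|\beta_j+\theta_j|\ge a_0\lambda$, where the SCAD derivative vanishes. Off $S$, the gradient lies in $[-\lambda,\lambda]$. So $\beta+\theta$ is a stationary point of the strictly convex function (2.4), and equals $\check\beta$. ∎

**Proof of Theorem 4.** Suppose that $\|b^l-\beta\|\le d_l$, and put $y=b^l+Z_l/C_H$. Let $U$ be the union of $S$ and the $s'$ retained indices. With probability at least $1-p^{-2}$,
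$$\|Z_l-EZ_l\|_\infty\le Ch_l^{1-1/(2\gamma)}\sqrt{\log p/n_l}\le Ch_l/\sqrt{s'}.$$
Choose $c_3$ and then $d_0$ small. Then $d_l\le h_l^{1/2}$, and Lemma 4 gives
$$\|y_U-\beta\|\le(1-\alpha)d_l+Ch_l+Ch_l^{1/3}d_l\le(1-\alpha/2)d_l.$$
The discarded entries of $y_U$ are its $|U|-s'$ smallest. As in [20], this implies
$$\|b^{l+1}-y_U\|^2\le\frac{|U|-s'}{|U|-s}\|y_U-\beta\|^2\le\frac{s}{s'}\|y_U-\beta\|^2.$$
Hence $\|b^{l+1}-\beta\|\le(1+\alpha/4)(1-\alpha/2)d_l\le d_{l+1}$.

The batch sizes grow geometrically, so there are $O(\log n)$ batches and the last has size at least $cn$. This gives the stated rate, probability and cost.

It remains to construct $b^0$ for small $|\zeta|$. Let $\bar\zeta$ have the sign of $\zeta$ and modulus $\pi/(2\rho)$, and let $\bar d$ be the radius $d_0$ belonging to $\bar\zeta$. Assume $|\zeta|\le|\bar\zeta|$. We use two preliminary stages, each on a third of the sample.

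In the first stage, use the score $\tanh(\cdot-y_0)$, where $E\tanh(\varepsilon-y_0)=0$. The corresponding function $M$ satisfies $|M(0)|\le E\min(1,|\zeta\varepsilon|)$. Also $M(T)-M(0)=Tj$, with $0\le j\le1$ and $j\ge c_Lk(X,X^T\beta)$ when $|T|\le L$. Taking $L$ large and using A2, the eigenvalues of $E(jXX^T)$ lie between positive constants whenever $\|\beta-b\|\le K$. These constants do not depend on $\zeta$. The contraction argument above, with a bounded number of batches of size proportional to $n$, takes $b=0$ to within $\bar d$ of $\beta$ if $|\zeta|\le\zeta_0(f,K)$.

In the second stage, run the algorithm with $\bar\zeta$ in place of $\zeta$. By (A.2), (A.3) and (A.11), a logistic curve with tilt $\zeta$ is a mixed curve for the tilt $\bar\zeta$. The bounds on $M$ and $j$ in the proof of Lemma 4 are preserved by mixing, so the argument above applies. The resulting error is at most $C(s\log p/n)^{1/4}$, which is below $d_0$ for large $n$. This gives $b^0$.

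Finally, the proof of Theorem 3 uses only that its initial estimator is independent of the second half of the sample, is $O(s)$-sparse, and has the rate of Theorem 1. The last iterate, computed from the first half, has these properties. ∎
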